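# Exact asymptotic maximin power of two-sample tests for high-dimensional Gaussian covariance matrices under the ratio measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zou, Lin, Zheng and Tian test the equality of two covariance matrices with the help of the ratio measure $\mathrm{tr}(\Sigma_1\Sigma_2^{-1}-I_p)^2$. We determine the limit of the largest power that any level-$\alpha$ test can guarantee when this measure is at least $\rho^2$. The populations are Gaussian, $p/n_k\to y_k\in(0,\infty)$ and $\lim p/(n_1+n_2)<1$. The limit is the value of an explicit Gaussian sequence problem. It has a closed form, with a single spike least favorable, for every $\rho$ if $y_2\ge1$ and for $\rho$ up to a threshold $\theta_*$ if $y_2<1$. Beyond the threshold we obtain a closed form when $\rho^2/\theta_*^2$ is an integer, and two-sided bounds otherwise. A diverging ratio measure is uniformly detectable if and only if $y_2\le1$. For $y_2>1$ we find the exact ceiling on the guaranteed power. In their regime $y_2<1$, the three tests of Zou et al. asymptotically guarantee no more than power $\alpha$, for every fixed $\rho$.

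**MSC2020 subject classifications:** Primary 62H15, 62C20; secondary 60B20.

**Keywords and phrases:** High-dimensional covariance matrices, least favorable alternatives, maximin power, random matrix theory.

## Contents

1. Introduction
2. Main results
3. Power analysis
4. Numerical illustration

Appendix

References

## 1. Introduction

Suppose that independent samples of sizes $N_k=n_k+1$, $k=1,2$, are drawn from two $p$-dimensional populations with covariance matrices $\Sigma_k$. Let $S_k$ be the sample covariance matrices. We consider the problem
$$H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2 .$$
Li and Chen [12] base a test on $\mathrm{tr}(\Sigma_1-\Sigma_2)^2$, and Cai, Liu and Xia [3] use a maximum norm statistic $T_x$. Zou, Lin, Zheng and Tian [18] bring in the ratio measure
$$R(\Sigma_1,\Sigma_2)=\mathrm{tr}(\Sigma_1\Sigma_2^{-1}-I_p)^2 .$$
Assuming $\lim p/n_2<1$, they combine $T_d=\mathrm{tr}(S_1-S_2)^2$, $T_r=\mathrm{tr}(S_1S_2^{-1}-I_p)^2$ and $T_x$ into three tests, whose power they study on selected alternatives. This leaves two questions. How much power can be guaranteed by knowing that $R$ is large? And is the restriction on $p/n_2$ a feature of $T_r$ or of the measure $R$? Invariant tests do exist for $n_2<p<n_1+n_2$; see [17].

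The closest earlier work is that of Johnstone and Onatski [11]. They find the power envelope of affine invariant tests against one subcritical spike when $p\le\min(n_1,n_2)$. For one sample, Onatski, Moreira and Hallin [13] treat several spikes, Dobriban [6] finds optimal linear spectral statistics, and Cai and Ma [4] obtain the minimax separation rate in the Frobenius norm. Hansen, Ploberger and Tong [9] show that Frobenius-type tests maximize the limiting power averaged over a dense mixture. These results concern prescribed spikes, averages or rates. They do not give the worst-case power over $\{R\ge\rho^2\}$.

Our contributions for Gaussian populations are as follows.

(1) We find the limiting maximin power among all tests for every $\rho$, when $p/n_k$ has a positive limit and $\lim p/(n_1+n_2)<1$. In the cases that we solve in closed form, the hardest alternatives consist of equal positive spikes, together with many tiny negative ones that cancel their first-order effect.

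(2) We show that the restriction on $p/n_2$ belongs to the ratio measure. For uniform consistency it can be relaxed to $\lim p/n_2\le1$, and no further.

(3) For every $\rho$ we construct alternatives with $R\ge\rho^2$ against which all three tests of [18] have limiting power at most $\alpha$.

The upper bound on power uses the truncated second moment method, as in [2, 14]. The closed forms rest on the classical principle that a linear test is maximin when its direction is least favorable; see [10]. The function $u$ below occurs in [11]. The function $d$ has the form of the unknown-scale envelope in [13].

Section 2 gives the limit and a test procedure. Section 3 derives consequences for power, and Section 4 evaluates the formulas. The proofs are in the Appendix.

## 2. Main results

We make two assumptions throughout.

- **Assumption A.** The $k$th sample is i.i.d. $N(\mu_k,\Sigma_k)$, where $\mu_k$ and $\Sigma_k>0$ are unknown and otherwise arbitrary.
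- **Assumption B.** As $p\to\infty$, $p/n_k\to y_k\in(0,\infty)$, and $y_1+y_2-y_1y_2>0$.

Put $h=(y_1+y_2-y_1y_2)^{1/2}$, $n=n_1+n_2$ and
$$\gamma_n=\frac{n_1}{n},\quad c_n=\frac pn,\quad b_n=\gamma_n+c_n-2\gamma_nc_n,\quad s_n=\{\gamma_n(1-\gamma_n)c_n(1-c_n)\}^{1/2}.$$
Their limits are written $\gamma,c,b,s$. The last condition of Assumption B says that $c<1$. We write $\Phi$ for the standard normal distribution function and $z_a=\Phi^{-1}(a)$.

Let $1+\theta_1,\dots,1+\theta_p$ be the eigenvalues of $\Sigma_1\Sigma_2^{-1}$, so that $R=\sum_j\theta_j^2$. For $\alpha\in(0,1)$, the maximin power is
$$\pi_p(\rho)=\sup_\phi\ \inf_{R\ge\rho^2}\mathrm E\phi ,$$
where $\phi$ ranges over all randomized tests of level $\alpha$ for $H_0$.

### 2.1. Limit of the maximin power

For $\theta>-1$ and a finite vector $\boldsymbol\theta=(\theta_j)$, define
$$u(\theta)=\frac{h\theta}{y_1+y_2+y_2\theta}=\frac sc\cdot\frac{\theta}{1+\gamma\theta},\qquad \nu_m(\boldsymbol\theta)=\frac1{\sqrt{2m}}\sum_ju(\theta_j)^m,\quad m\ge1 .$$
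The function $u$ is increasing and bounded, with $u(\infty)=h/y_2$.

Let $\Theta(\rho)$ consist of the vectors of any finite length with $\theta_j>-1$, $|u(\theta_j)|<1$ and $\sum_j\theta_j^2\ge\rho^2$. Let $\xi=(\xi_m)_{m\ge1}$ be i.i.d. $N(0,1)$, and set
$$\pi(\rho)=\sup\Big\{\inf_{\boldsymbol\theta\in\Theta(\rho)}\mathrm E\psi(\xi+\nu(\boldsymbol\theta)):\ 0\le\psi\le1,\ \mathrm E\psi(\xi)\le\alpha\Big\}. \tag{2.1}$$

**Theorem 2.1.** *Under Assumptions A–B, $\pi_p(\rho)\to\pi(\rho)$ for every $\rho>0$.*

To evaluate (2.1), define for $\theta>0$
$$d(\theta)=\Big[-\tfrac12\log\{1-u(\theta)^2\}-\tfrac12u(\theta)^2\Big]^{1/2},$$
with $d(\theta)=\infty$ if $u(\theta)\ge1$. If $y_2<1$, then $d(\theta)/\theta^2$ has a unique minimizer $\theta_*\in(0,\infty)$, by Lemma A.3. If $y_2\ge1$, put $\theta_*=\infty$.

**Theorem 2.2.** *Under Assumptions A–B, the following hold.*

*(I) If $\rho\le\theta_*$, and in particular for every $\rho$ when $y_2\ge1$,*
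$$\pi(\rho)=\Phi\{d(\rho)-z_{1-\alpha}\}.$$

*(II) If $y_2<1$ and $\rho\ge\theta_*$,*
$$\Phi\Big\{\frac{\rho^2}{\theta_*^2}d(\theta_*)-z_{1-\alpha}\Big\}\le\pi(\rho)\le\Phi\Big\{\inf_{j\in\mathbb N}j\,d(\rho/\sqrt j)-z_{1-\alpha}\Big\}. \tag{2.2}$$
*The bounds coincide when $\rho^2/\theta_*^2$ is an integer. The two arguments of $\Phi$ differ by $O(\rho^{-2})$ as $\rho\to\infty$.*

**Remark 2.1.** Lower bounds for Frobenius-type distances usually use many small perturbations. In (2.1), such vectors with $\nu_1=0$ and $\sum_j\theta_j^2=\rho^2$ have signal strength tending to
$$\frac{\rho^2h^2}{2(y_1+y_2)^2}=\rho^2\lim_{\theta\downarrow0}\frac{d(\theta)}{\theta^2}.$$
Since $d(\theta)/\theta^2$ is strictly decreasing near zero, this is never the sharp value.

### 2.2. A test procedure

Let $B=n_1S_1(n_1S_1+n_2S_2)^{-1}$, and let $\mathsf T_m$ be the Chebyshev polynomial with $\mathsf T_m(\cos x)=\cos mx$. Define
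$$Z_m=\sqrt{\frac2m}\Big[\mathrm{tr}\,\mathsf T_m\Big(\frac{B-b_nI}{2s_n}\Big)-\mathrm E_{H_0}\mathrm{tr}\,\mathsf T_m\Big(\frac{B-b_nI}{2s_n}\Big)\Big].$$
The null expectation does not depend on the common covariance matrix.

**Main statistic.** Put $\theta_0=\min(\rho,\theta_*)$ and $u_0=u(\theta_0)$. For an even integer $M$, let
$$T_M=\Big(\sum_{m=2}^M\frac{u_0^{2m}}{2m}\Big)^{-1/2}\sum_{m=2}^M\frac{u_0^m}{\sqrt{2m}}Z_m .$$

**Screening statistics.** Distant alternatives are handled by a difference statistic on whitened data. A Helmert transformation turns sample $k$ into $n_k$ independent $N(0,\Sigma_k)$ vectors. Hold out $\lfloor(1-c_n)n_k/2\rfloor$ of them. Let $\tilde S$ be $n^{-1}$ times the sum of $xx^\top$ over the remaining vectors of both samples.

Let $\hat t_{kl}$ be the average of $(x^\top\tilde S^{-1}x')^2$ over distinct held-out vectors $x$ from sample $k$ and $x'$ from sample $l$. These are U-statistics of the type used in [12]. Put
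$$\hat D=\hat t_{11}+\hat t_{22}-2\hat t_{12},\qquad \hat G=(\hat t_{11}+\hat t_{22})/p .$$
Their null laws are free of unknown parameters. The *$\varepsilon$-screen* rejects if either statistic exceeds its upper $\varepsilon/2$ null quantile.

For $0<\varepsilon<\alpha/2$, the rejection region is
$$\{T_M>z_{1-\alpha+2\varepsilon}\}\cup\{|Z_1|>z_{1-\varepsilon/2}\}\cup\{\text{the }\varepsilon\text{-screen rejects}\}. \tag{2.3}$$

**Theorem 2.3.** *Under Assumptions A–B, the test (2.3) has asymptotic size at most $\alpha$. Given $\eta>0$, if $\varepsilon$ is small enough and $M$ is even and large enough, then*
$$\liminf_{p\to\infty}\ \inf_{R\ge\rho^2}\mathrm P(\text{reject})\ge\Phi\{\rho^2d(\theta_0)/\theta_0^2-z_{1-\alpha}\}-\eta .$$

Thus (2.3) comes arbitrarily close to the maximin power whenever Theorem 2.2 gives a closed form.

## 3. Power analysis

### 3.1. Power under a large ratio measure

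**Proposition 3.1.** *Under Assumptions A–B, for every sequence $\rho_p\to\infty$,*
$$\pi_p(\rho_p)\to\begin{cases}1,&y_2\le1,\\[2pt] \Phi\Big(\big[-\frac12\log(1-h^2/y_2^2)-\frac12h^2/y_2^2\big]^{1/2}-z_{1-\alpha}\Big)<1,&y_2>1.\end{cases}$$
*Moreover, as $\rho\to\infty$, $-\log\{1-\pi(\rho)\}$ is asymptotic to $\rho^4d(\theta_*)^2/(2\theta_*^4)$ if $y_2<1$, and to $\frac14\log\rho$ if $y_2=1$.*

The sequence $\rho_p$ may grow arbitrarily fast. When $y_2>1$, no replacement for $S_2^{-1}$ can therefore restore uniform consistency.

### 3.2. Power for well-conditioned matrices

The closed-form bounds do not depend on extreme nuisance parameters. Let $K_\rho=2(2+\rho)/(1-c)$. Define $\pi_p^\circ(\rho)$ like $\pi_p(\rho)$, but restrict both hypotheses to matrices with eigenvalues in $[K_\rho^{-1},K_\rho]$ and $\mathrm{rank}(\Sigma_k-I_p)\le\log p$. Such matrices satisfy the spectral conditions of [18].

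**Proposition 3.2.** *Under Assumptions A–B,*
$$\limsup_{p\to\infty}\pi_p^\circ(\rho)\le\Phi\Big\{\inf_jj\,d(\rho/\sqrt j)-z_{1-\alpha}\Big\}.$$
*Hence $\pi_p^\circ(\rho)\to\pi(\rho)$ if $\rho\le\theta_*$ or if $\rho^2/\theta_*^2$ is a positive integer.*

### 3.3. Power of the tests using both difference and ratio

**Proposition 3.3.** *Suppose that Assumptions A–B hold with $y_2<1$, and fix $\rho>0$. There are pairs $(\Sigma_1,\Sigma_2)$ with bounded spectral norms, limiting spectral distributions $\delta_1$, and $R\ge\rho^2$ for large $p$, along which the tests of [18] based on $T_{dr}$, $T_{drx_1}$ and $T_{drx_2}$ all have power at most $\alpha+o(1)$.*

These pairs are nearly singular in one direction, which [18] allows. For $\rho\geq\theta_*$, the guaranteed power can thus be raised from at most $\alpha$ to the left side of (2.2), and no test can exceed the right side.

## 4. Numerical illustration

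The following values come from the limit formulas with $\alpha=0.05$. They are not simulations.

For $y_1=y_2=1/2$, we have $\theta_*\approx2.2$ and $d(\theta_*)\approx0.67$. The maximin power is about $0.17$ at $\rho=\theta_*$, where one spike is least favorable. It is about $0.85$ at $\rho=2\theta_*$, where four spikes are. The dense alternatives of Remark 2.1 would suggest a power above $0.55$ already at $\rho=\theta_*$.

For $y_1=y_2=5/4$, the ceiling in Proposition 3.1 is about $0.11$.

## Appendix

Section A.1 lists the known results that we use, and Section A.2 contains the proofs.

We may assume that the means are zero and the sample sizes are $n_1,n_2$. For constructing tests, this follows from the Helmert transformation. For upper bounds on power, setting $\mu_k=0$ gives this model with $N_k$ in place of $n_k$, and with the same $y_k$.

The data then form a $p\times n$ matrix $X$. Let $P$ be the projection of $\mathbb R^n$ onto its first $n_1$ coordinates. The eigenvalues of $B$ are those of the compression of $P$ to the row space of $X$.

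We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_r$ for the Schatten norms and $|\nu|$ for the $\ell^2$ norm. The letter $K$ denotes constants that may change. A $k$-frame is a matrix with $k$ orthonormal columns.

### A.1. Review of known results

**(R1)** Under $H_0$, the empirical spectral distribution of $B$ converges in probability to the Wachter law $F$ on $[0,1]$. Its transform $g(z)=\int(z-\lambda)^{-1}dF(\lambda)$ satisfies
$$cz(z-1)g^2+\{(1-2c)z+c-\gamma\}g=1-c .$$
Also $(Z_1,\dots,Z_M)\Rightarrow N(0,I_M)$ for each $M$. These are the real Gaussian cases of the limit theorems in [1]. For the Chebyshev form of the covariance, see [7].

**(R2)** Let $U,U'$ be independent uniform $k$-frames in $\mathbb R^N$, with $N\ge2k$. Then $C=U^\top U'$ has density [8, Chapter 7]
$$f_N(C)=a_Ne^{-(N-2k-1)\mathcal I(C)},\qquad \mathcal I(C)=-\tfrac12\log\det(I-CC^\top)=\sum_{m\ge1}\frac{\|C\|_{2m}^{2m}}{2m},$$
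on $\|C\|<1$. For fixed $k$, $a_N\asymp N^{k^2/2}$, and the density of $\sqrt NC$ converges locally uniformly to the standard normal density.

**(R3)** Let $A=LL^\top$ be a positive definite $p\times p$ matrix. The function $\det(A)^{k/2}\det(V^\top AV)^{-p/2}$ is a probability density with respect to the uniform law on $k$-frames $V$. Under it, the span of $L^\top V$ is uniform [5]. The frame $L^\top V(V^\top AV)^{-1/2}$ is then uniform too, because its law is invariant under right multiplication by $O(k)$.

We also use the standard bounds on moments and extreme eigenvalues of white Wishart matrices, the Poincaré inequality on $SO(p)$, and the Riesz–Thorin theorem for $L_r$ norms defined by a trace [15].

### A.2. Proofs of the theorems, propositions and lemmas

#### A.2.1. Preparatory works for the upper bounds

Fix $k$, and let $V$ be a uniform $k$-frame in $\mathbb R^p$. For $\boldsymbol\theta\in(-1,\infty)^k$, put
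$$\Lambda_1=\mathrm{diag}\Big(\frac{1+\theta_j}{1+\gamma_n\theta_j}\Big),\qquad \Lambda_2=\mathrm{diag}\Big(\frac1{1+\gamma_n\theta_j}\Big),$$
$$\Sigma_l=I-VV^\top+(1-c_n)V\Lambda_lV^\top,\qquad l=1,2. \tag{A.1}$$
The eigenvalues of $\Sigma_1\Sigma_2^{-1}$ are the $1+\theta_j$, together with $p-k$ ones. Let $\mathbb P_{\boldsymbol\theta}$ be the joint law of $(V,X)$, with expectation $\mathbb E_{\boldsymbol\theta}$. In particular, $\mathbb P_0$ is a mixture of null distributions.

**Proposition A.1.** *Let $\phi_p(X)$ be tests with $\limsup\mathbb E_0\phi_p\le\alpha$. Every subsequence has a further subsequence, and a test $\psi$ with $\mathrm E\psi(\xi)\le\alpha$, such that*
$$\mathbb E_{\boldsymbol\theta^{(p)}}\phi_p\to\mathrm E\psi(\xi+\nu(\boldsymbol\theta))$$
*whenever $\boldsymbol\theta^{(p)}\to\boldsymbol\theta\in(-1,\infty]^k$ and $\max_j|u(\theta_j)|<1$.*

*Proof.* Step 1 introduces a reference law under which the whitened spike directions are exactly uniform. Step 2 bounds the density of the overlap of two copies. Step 3 computes a truncated second moment, and Step 4 identifies the likelihood ratio. Write $\mathbb P=\mathbb P_{\boldsymbol\theta^{(p)}}$, $u_j=u(\theta_j)$ and $\nu=\nu(\boldsymbol\theta)$.

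**Step 1.** Let $A=XX^\top=LL^\top$ be the Cholesky decomposition, and define
$$Q=L^{-1}X,\quad H=V^\top AV,\quad \Omega=L^\top VH^{-1/2},\quad U=Q^\top\Omega,\quad q=U^\top PU .$$
Under $\mathbb P_0$, the frame $Q^\top$ is uniform and independent of $(A,V)$. If $w_n$ is the $W_p(n,I)$ density, then $(A,V)$ has density proportional to
$$w_n(A)\exp\Big\{-\frac{p\,\mathrm{tr}H}{2(n-p)}\Big\},$$
and $H\sim W_k(n,(1-c_n)I)$. Define a probability law $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P_0}\propto\det(H)^{-p/2}\exp\Big\{\frac{p\,\mathrm{tr}H}{2(n-p)}\Big\}.$$
Multiplying densities shows that $H\sim W_k(n-p,I)$ under $\mathbb Q$, and that $(A,V)$ has density proportional to $w_n(A)\det(H)^{-p/2}$. By (R3), under $\mathbb Q$,
$$A\sim W_p(n-k,I),\qquad \Omega\text{ and }Q^\top\text{ are uniform},\qquad A,\Omega,Q\text{ are independent}. \tag{A.2}$$

The density $d\mathbb P/d\mathbb P_0$ depends only on the two matrices
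$$V^\top XPX^\top V=H^{1/2}qH^{1/2},\qquad V^\top X(I-P)X^\top V=H^{1/2}(I-q)H^{1/2}.$$
Hence $d\mathbb P/d\mathbb Q=G_p(H,q)$ for some function $G_p$. Under $\mathbb P$, these two matrices are independent with laws $W_k(n_l,(1-c_n)\Lambda_l)$. Since $n_1\Lambda_1+n_2\Lambda_2=nI$, the matrix $H$ has mean $(n-p)I$ under both $\mathbb P$ and $\mathbb Q$. This is the reason for the factor $1-c_n$ in (A.1).

Put $\hat H=\{H-(n-p)I\}/\sqrt n$. By Stirling's formula, standardized $k\times k$ Wishart densities are uniformly bounded and converge locally uniformly to a normal density. Convolution with a weakly convergent sequence of laws preserves this mode of convergence. As $\lim\Lambda_1>0$, the density of $\hat H$ converges locally uniformly to a nondegenerate normal density under both $\mathbb P$ and $\mathbb Q$.

So the ratio $r_p$ of the two densities of $\hat H$ converges locally uniformly to a continuous density ratio $r$. Under $\mathbb Q$, $q$ is independent of $H$. Writing $\beta$ for its law, we get
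$$\int G_p(H,q)\,\beta(dq)=r_p(\hat H). \tag{A.3}$$

Finally, $q\to q^0=\gamma\lim\Lambda_1$ in $\mathbb P$-probability, and $q^0>0$. Choose $\epsilon_p\to0$ with $\mathbb P(\|q-q^0\|>\epsilon_p)\to0$.

**Step 2.** Let $U,U'$ be independent uniform $k$-frames in $\mathbb R^n$. Let $f_{q,q'}$ be the density of $C=U^\top U'$ given $U^\top PU=q$ and $U'^\top PU'=q'$. Under this conditioning,
$$C=q^{1/2}C_1q'^{1/2}+(I-q)^{1/2}C_2(I-q')^{1/2}, \tag{A.4}$$
where $C_1,C_2$ are independent with densities $f_{n_1},f_{n_2}$. Define
$$\mathcal K_p(C)=\sup\big\{f_{q,q'}(C)/f_n(C):\ \|q-q^0\|\le\epsilon_p,\ \|q'-q^0\|\le\epsilon_p\big\}.$$

Write $\gamma_1=\gamma$ and $\gamma_2=1-\gamma$. The matrix $q^0$ is diagonal with entries $q_i^0=\gamma_1+\gamma_1\gamma_2cu_i/s$. Therefore
$$\chi_{ij}:=\frac{q_i^0q_j^0}{\gamma_1}+\frac{(1-q_i^0)(1-q_j^0)}{\gamma_2}=1+\frac{c\,u_iu_j}{1-c}\in\Big(0,\frac1{1-c}\Big).$$
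By (R2) and (A.4), locally uniformly in $x\in\mathbb R^{k\times k}$,
$$\mathcal K_p(x/\sqrt n)\to\mathcal K(x)=\prod_{i,j}\chi_{ij}^{-1/2}\exp\{\tfrac12(1-\chi_{ij}^{-1})x_{ij}^2\}. \tag{A.5}$$

We also need a global bound. Fix $\chi$ with $\max\chi_{ij}<\chi<1/(1-c)$, and view (A.4) as a linear map of the complex matrices $(C_1,C_2)$. It satisfies
$$\|C\|\le\max(\|C_1\|,\|C_2\|),$$
because $C$ is $\mathrm{diag}(C_1,C_2)$ multiplied on each side by a contraction. For large $p$ it also satisfies
$$\|C\|_2^2\le\chi\big(\gamma_1\|C_1\|_2^2+\gamma_2\|C_2\|_2^2\big).$$
This follows from the entrywise Cauchy–Schwarz inequality when $q=q'=q^0$, and by continuity for nearby $q,q'$.

Interpolation with the trace $\gamma_1\mathrm{tr}+\gamma_2\mathrm{tr}$ gives $\|C\|_{2m}^{2m}\le\chi\sum_l\gamma_l\|C_l\|_{2m}^{2m}$ for every $m\ge1$. Summing over $m$,
$$\mathcal I(C)\le\chi\{\gamma_1\mathcal I(C_1)+\gamma_2\mathcal I(C_2)\}.$$
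For fixed $\eta\in(0,1)$ and large $p$, (R2) now yields
$$f_{n_1}(C_1)f_{n_2}(C_2)\le Kn^{k^2}\exp\{-(1-\eta)n\mathcal I(C)/\chi-\eta\gamma_2n\|C_2\|_2^2/4\}.$$

Solve (A.4) for $C_1$ and integrate over $C_2$. The Jacobian is bounded because $q^0>0$. Dividing by $f_n(C)\ge a_ne^{-n\mathcal I(C)}$, we obtain
$$\mathcal K_p(C)\le Ke^{c'n\mathcal I(C)},\qquad c'=1-(1-\eta)/\chi. \tag{A.6}$$
We take $\eta$ so small that $c'<c$.

**Step 3.** Given $\varepsilon>0$, choose $K_0$ so that the event
$$\mathcal E=\{\|\hat H\|\le K_0,\ \|q-q^0\|\le\epsilon_p\}$$
has $\mathbb P(\mathcal E^c)\le\varepsilon$ for large $p$. Let
$$\mathcal L_p=\mathrm E_{\mathbb Q}(G_p\mid X),\qquad \tilde{\mathcal L}_p=\mathrm E_{\mathbb Q}(G_p1_{\mathcal E}\mid X).$$
Thus $\mathcal L_p$ is the likelihood ratio of the data.

By (A.2), $\mathrm E_{\mathbb Q}\tilde{\mathcal L}_p^2$ is an expectation over two independent uniform frames $\Omega,\Omega'$ and a common pair $(A,Q)$. Put $C=\Omega^\top\Omega'$. Given $(A,\Omega,\Omega')$, the pair $(Q^\top\Omega,Q^\top\Omega')$ has the unique $O(n)$-invariant law on pairs of frames with overlap $C$. This is also the law of two independent uniform frames conditioned on that overlap.

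By Bayes' formula, $(q,q')$ therefore has conditional density $f_{q,q'}(C)/f_n(C)$ with respect to $\beta\otimes\beta$. With (A.3), this gives
$$\mathrm E_{\mathbb Q}\tilde{\mathcal L}_p^2\le\mathrm E\big[r_p(\hat H)\,r_p(\hat H')\,1\{\|\hat H\|,\|\hat H'\|\le K_0\}\,\mathcal K_p(C)\big]. \tag{A.7}$$

We next find the joint limit of $(\hat H,\hat H',\sqrt nC)$. Put $D=(n-p)(L^\top L)^{-1}$. The identity $V^\top V=I$ gives
$$(n-p)H^{-1}=\Omega^\top D\Omega .$$
By (A.2) and the inverse Wishart moments,
$$\|D\|=O_p(1),\qquad \bar D:=p^{-1}\mathrm{tr}D=1+O_p(p^{-1}),\qquad p^{-1}\mathrm{tr}D^2\to(1-c)^{-1}\text{ in probability}.$$
Write $\Omega=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian, and likewise for $\Omega'$. Conditionally on $D$, and in its eigenbasis, the matrices
$$\Gamma^\top(D-\bar DI)\Gamma,\qquad \Gamma'^\top(D-\bar DI)\Gamma',\qquad \Gamma^\top\Gamma'$$
are mutually uncorrelated sums of $p$ independent centered terms. By Lyapunov's theorem and the delta method, $\hat H$, $\hat H'$ and $\sqrt nC$ converge jointly to independent limits. The last limit $x$ has i.i.d. $N(0,1/c)$ entries.

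Here $C$ has density $f_p$. Since $c'<c$ and $\mathcal I(C)\ge\|C\|_2^2/2$, (A.6) shows that $\mathrm E\mathcal K_p(C)^{1+\delta}$ is bounded for some $\delta>0$. We may thus pass to the limit in (A.7). Each factor $r$ has expectation one, so (A.5) gives
$$\limsup\mathrm E_{\mathbb Q}\tilde{\mathcal L}_p^2\le\mathrm E\mathcal K(x)=\prod_{i,j}\Big(\chi_{ij}-\frac{\chi_{ij}-1}{c}\Big)^{-1/2}=\prod_{i,j}(1-u_iu_j)^{-1/2}=e^{|\nu|^2}. \tag{A.8}$$

**Step 4.** Let $\ell(\xi)=\exp(\sum_m\nu_m\xi_m-|\nu|^2/2)$, so that $\mathrm E\ell^2=e^{|\nu|^2}$. Let $g$ be a bounded continuous function of finitely many coordinates, and put $Z=(Z_m)$.

The spectrum of $B$ is a function of $Q$. Hence $Z\Rightarrow\xi$ under $\mathbb Q$, by (R1). By Lemma A.1, $Z\Rightarrow\xi+\nu$ under $\mathbb P$. It follows that
$$\liminf\mathrm E_{\mathbb Q}\tilde{\mathcal L}_pg(Z)\ge\mathrm E\ell g-\varepsilon\sup|g| .$$
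Expanding the square and using (A.8),
$$\limsup\mathrm E_{\mathbb Q}\{\tilde{\mathcal L}_p-g(Z)\}^2\le\mathrm E(\ell-g)^2+2\varepsilon\sup|g| .$$
Since $\mathrm E_{\mathbb Q}|\mathcal L_p-\tilde{\mathcal L}_p|\le\varepsilon$ and $\varepsilon$ is arbitrary,
$$\limsup\mathrm E_{\mathbb Q}|\mathcal L_p-g(Z)|\le\{\mathrm E(\ell-g)^2\}^{1/2}. \tag{A.9}$$

The law $\mathbb Q$ does not depend on $\boldsymbol\theta$. By tightness, pass to a subsequence along which $(\phi_p,Z)\Rightarrow(\phi,\xi)$ under $\mathbb Q$, and put $\psi(\xi)=\mathrm E(\phi\mid\xi)$. Letting $g\to\ell$ in $L^2$ in (A.9), we get
$$\mathrm E_{\mathbb Q}\phi_p\mathcal L_p\to\mathrm E\psi\ell=\mathrm E\psi(\xi+\nu).$$
The case $\boldsymbol\theta=0$ gives $\mathrm E\psi(\xi)\le\alpha$. $\square$

#### A.2.2. Proofs of the theorems and propositions

*Proof of Theorem 2.1.* Let $\bar\pi=\limsup\pi_p(\rho)$. Apply Proposition A.1 to nearly maximin tests along a subsequence attaining $\bar\pi$. For each $k$, this gives a level-$\alpha$ test $\psi_k$ with power at least $\bar\pi$ at every $\boldsymbol\theta\in\Theta(\rho)$ of length $k$. Shorter vectors are covered by adding zeros.

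A weak $L^2$ limit point of $(\psi_k)$ is a level-$\alpha$ test. Its power is at least $\bar\pi$ on all of $\Theta(\rho)$, since every likelihood ratio $\ell$ lies in $L^2$. Thus $\bar\pi\le\pi(\rho)$.

Conversely, fix a small $\varepsilon>0$ and a test $\psi$ within $\varepsilon$ of the supremum in (2.1). Put $z=z_{1-\varepsilon/2}$ and $u_j=u(\theta_j)$. We divide the alternatives into four classes, each excluding the earlier ones.

1. Suppose $\sum_ju_j^2\ge K_1$, with $K_1$ from Lemma A.2. The $\varepsilon$-screen has power at least $1-\varepsilon-o(1)$.

2. Suppose $|\nu_1|\ge2z$. By Lemma A.1, the test $|Z_1|>z$ has power at least $1-\varepsilon-o(1)$.

3. Choose $M$ with $\sigma_M^2:=\sum_{m\le M}m^{-1}\ge64z^2$, and then $\eta>0$ with $(1-\eta)^{2M}\ge1/2$. Suppose $\max_j|u_j|\ge1-\eta$. Then $\nu_{2m}\ge1/(4\sqrt m)$ for $m\le M$. The statistic $\sigma_M^{-1}\sum_{m\le M}m^{-1/2}Z_{2m}$ is asymptotically standard normal under $H_0$. By Lemma A.1 it is now shifted by at least $\sigma_M/4\ge2z$. Rejecting when it exceeds $z$ has power at least $1-\varepsilon-o(1)$.

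4. The remaining $\boldsymbol\theta$ belong to $\Theta(\rho)$ and have uniformly bounded $|\nu|$, so their likelihood ratios are bounded in $L^2$. Approximate $\psi$ in $L^2$ by a continuous test $\psi'$ of finitely many coordinates, changing the size and all these powers by at most $\varepsilon$. By Lemma A.1, $\psi'(Z)$ has power at least $\pi(\rho)-2\varepsilon-o(1)$.

These bounds are uniform, because Lemma A.1 applies to arbitrary sequences. The maximum of the four tests has size at most $\alpha+4\varepsilon+o(1)$. Multiplying it by $\alpha/(\alpha+5\varepsilon)$ gives level $\alpha$ for large $p$. Letting $\varepsilon\to0$ proves $\liminf\pi_p(\rho)\ge\pi(\rho)$. $\square$

*Proof of Theorem 2.2.* In the sequence problem with observation $Y=\xi+\nu(\boldsymbol\theta)$, consider
$$d(\theta_0)^{-1}\sum_{m\ge2}(2m)^{-1/2}u_0^mY_m .$$
It is normal with variance one, and its mean is zero under the null. By Lemma A.3(II), its mean on $\Theta(\rho)$ is at least $\rho^2d(\theta_0)/\theta_0^2$. This proves both lower bounds.

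For the upper bounds, let $j$ satisfy $v=u(\rho/\sqrt j)<1$. Take $j$ entries equal to $\rho/\sqrt j$, and $l$ further entries at which $u=-jv/l$. For large $l$, this vector belongs to $\Theta(\rho)$ and has $\nu_1=0$. As $l\to\infty$, $|\nu|\to j\,d(\rho/\sqrt j)$. The Neyman–Pearson lemma gives
$$\pi(\rho)\le\Phi\{j\,d(\rho/\sqrt j)-z_{1-\alpha}\}. \tag{A.10}$$
Take $j=1$ for (I), and $j=\rho^2/\theta_*^2$ for the integer case of (II).

Finally, let $j=\lceil\rho^2/\theta_*^2\rceil$, so that $\rho/\sqrt j=\theta_*+O(\rho^{-2})$. The smooth function $d(\theta)/\theta^2$ is stationary at $\theta_*$. Hence
$$j\,d(\rho/\sqrt j)=\rho^2\{d(\theta_*)/\theta_*^2+O(\rho^{-4})\}.\qquad\square$$

*Proof of Theorem 2.3.* The size bound follows from (R1) and the union bound. For the power, take any sequence of alternatives and pass to subsequences.

If $\sum_ju(\theta_j)^2\to\infty$, the screen has power tending to one by Lemma A.2. If this sum is bounded and $|\nu_1|\to\infty$, then $|Z_1|\to\infty$ in probability by Lemma A.1.

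If both are bounded, Lemma A.1 shows that $T_M$ is asymptotically normal with variance one and mean
$$\kappa_M(u_0,u_0)^{-1/2}\sum_j\kappa_M(u_0,u(\theta_j)),$$
in the notation of Lemma A.3. Since $\kappa_M(u_0,u_0)\to d(\theta_0)^2$, part (III) of that lemma completes the proof. $\square$

*Proof of Proposition 3.1.* For every fixed $\rho$, $\liminf\pi_p(\rho_p)\ge\pi(\rho)$. Note that
$$h^2-y_2^2=(1-y_2)(y_1+y_2). \tag{A.11}$$
Letting $\rho\to\infty$ in Theorem 2.2 therefore gives the stated limits as lower bounds.

If $y_2>1$, then $u(\infty)=h/y_2<1$. Apply Proposition A.1 with one entry $\rho_p$ and $l$ entries at which $u=-h/(y_2l)$. The Neyman–Pearson lemma, followed by $l\to\infty$, gives the matching upper bound.

The last assertions follow from Theorem 2.2 and $-\log\Phi(-x)\sim x^2/2$. When $y_2=1$, we use $u(\rho)=\rho/(y_1+1+\rho)$, which gives $d(\rho)^2=\frac12\log\rho+O(1)$. $\square$

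*Proof of Proposition 3.2.* For large $l$, the vectors used in (A.10) have entries in $[-1/2,\rho]$. The entries of $\Lambda_1$ and $\Lambda_2$ then lie in $[(2+\rho)^{-1},2+\rho]$. For large $p$, the matrices (A.1) thus belong to the restricted class under both $\mathbb P_{\boldsymbol\theta}$ and $\mathbb P_0$. Proposition A.1 and the Neyman–Pearson lemma give the bound. The convergence follows from $\pi_p^\circ\ge\pi_p$. $\square$

*Proof of Proposition 3.3.* Let $e=p^{-1/2}(1,\dots,1)^\top$, $\Gamma=I-(1-\epsilon)ee^\top$ with $0<\epsilon<1$, and $\theta=2\rho$. From standard Gaussian vectors $w_{ki}$, generate
$$x_{1i}=(1+a/p)^{1/2}\,\Gamma(I+\theta ee^\top)^{1/2}w_{1i},\qquad x_{2i}=\Gamma w_{2i}.$$
For fixed $a$, $R\to4\rho^2$, and the spectral conditions hold. We compare each statistic with its value for the null data obtained from the same $w_{ki}$ with $a=\theta=0$.

The statistic $T_r$ does not depend on $\Gamma$. Let $W_k$ be the sample covariance matrix of the $w_{ki}$. When $a=0$, the change in $T_r$ caused by $\theta$ is a fixed polynomial in quantities $e^\top Ue$, where $U$ is a product of copies of $W_1$ and $W_2^{-1}$. By orthogonal invariance, $e^\top Ue=p^{-1}\mathrm{tr}U+o_p(1)$, and these normalized traces have constant limits. So the change converges in probability to a constant.

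The factor $1+a/p$ changes $T_r$ further by
$$\frac{2a}{p}\big\{\mathrm{tr}(W_1W_2^{-1})^2-\mathrm{tr}(W_1W_2^{-1})\big\}+o_p(1)=2a\Big\{\frac{y_1+y_2}{(1-y_2)^2}+\frac{y_2}{(1-y_2)^3}\Big\}+o_p(1).$$
Choose $a$ so that the two constants cancel.

The other ingredients of the tests are $T_d-\sum_kn_k^{-1}\mathrm{tr}^2S_k$, $T_x$, and estimates of normalizing constants. For fixed $p$, the data with and without $\theta$ have the same limit as $\epsilon\to0$, and these statistics are almost surely continuous at that limit. We can therefore choose $\epsilon=\epsilon_p>0$ so that $\theta$ changes them by $o_p(1)$.

The factor $1+a/p$ changes the estimated constants by $o_p(1)$. It changes the centered $T_d$ by
$$\frac{2a}{p}\big\{\mathrm{tr}S_1^2-n_1^{-1}\mathrm{tr}^2S_1-\mathrm{tr}(S_1S_2)\big\}+O_p(p^{-1})=o_p(1).$$
The entries of $S_1$ are uniformly $O_p(1)$. The variance estimates in $T_x$ are uniformly bounded away from zero with probability tending to one. Hence $T_x^{1/2}$ changes by $O_p(p^{-1/2})$. As $T_x=O_p(\log p)$, the statistic $T_x$ changes by $o_p(1)$.

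The null sequence $\Sigma_1=\Sigma_2=\Gamma^2$ is Gaussian with correlations $O(1/p)$, so it satisfies the conditions of [18, Theorems 2.1–2.3]. The limiting null laws in [18, Theorem 2.2 and (2.4)] are continuous. Perturbations of size $o_p(1)$ therefore change the rejection probabilities by $o(1)$. By [18, Theorem 2.3], these probabilities are at most $\alpha+o(1)$. $\square$

#### A.2.3. Technical lemmas

Let $g_1,\dots,g_p$ be independent $N(0,I_n)$ vectors. Let $Z_m(\boldsymbol\theta)$ be computed from the matrix with rows $(I+\theta_jP)^{1/2}g_j$. By affine invariance, these variables have the joint law of the $Z_m$ under any pair with ratio eigenvalues $1+\theta_j$.

The next lemma allows any number of nonzero $\theta_j$. One-sample mean shifts for finitely many spikes are given in [16].

**Lemma A.1.** *If $\sum_{j\le p}u(\theta_j)^2=O(1)$, then for each $m$,*
$$Z_m(\boldsymbol\theta)=Z_m(0)+\nu_m(\boldsymbol\theta)+o_p(1+|\nu_1(\boldsymbol\theta)|).$$

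*Proof.* Put $f_m(\lambda)=\mathsf T_m\{(\lambda-b)/(2s)\}$. Since $b_n\to b$ and $s_n\to s$, it suffices to show that every $\mathrm{tr}f_m(B)$ changes by $\frac12\sum_ju(\theta_j)^m$, with the stated error.

*Changing one row.* Suppose that the other rows form a matrix $X'$ whose compression $B'$ has spectral distribution converging in probability to $F$. Replace the remaining row $g_j$ by
$$x=(1+\gamma\theta)^{-1/2}(I+\theta P)^{1/2}g_j,$$
where $\theta>-1$ may depend on $p$. The scalar factor does not affect the row space, and it keeps the covariance of $x$ bounded.

For small real $t\ne0$, define $w$ by $-1/w=b+s(t+t^{-1})$. Put
$$a=\int\frac{(1+w)\lambda}{1+w\lambda}\,dF(\lambda).$$
At $z=-1/w$ we have $a=(z-1)\{zg(z)-1\}$, and the equation in (R1) becomes $z(\gamma-a)=(1-a)(\gamma-ca)$. Its root that stays bounded as $t\to0$ is $a=\gamma-st/c$. The same equation can be written as
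$$(1+w)(\gamma-ca)(1-a)=a(1-\gamma-c+ca). \tag{A.12}$$

Let $C_w=I+wP$, and let $N_w$ project onto the orthogonal complement of the rows of $X'C_w^{1/2}$. Then
$$\det(XC_wX^\top)=\det(X'C_wX'^\top)\cdot x^\top C_w^{1/2}N_wC_w^{1/2}x .$$
In probability,
$$n^{-1}\mathrm{tr}(PN_w)\to\gamma-ca,\qquad n^{-1}\mathrm{tr}\{(I-P)N_w\}\to1-\gamma-c+ca .$$
Both limits are positive for small $t$. The quadratic form has conditional variance $O(n)$. By (A.12), its ratio to the form with $\theta=0$ is
$$\frac{1+a\theta}{1+\gamma\theta}+o_p(1)=1-tu(\theta)+o_p(1).$$
For $w=0$, the same ratio is $1+o_p(1)$. Since $\det(I+wB)=\det(XC_wX^\top)/\det(XX^\top)$, the change in $\log\det(I+wB)$ is $\log\{1-tu(\theta)\}+o_p(1)$.

Up to a term free of $\lambda$,
$$\log(1+w\lambda)=-2\sum_{m\ge1}t^mf_m(\lambda)/m .$$
The old and new spectra both interlace with that of $B'$. Hence the change is analytic in $t$ and deterministically bounded on a fixed complex disc about zero. Vitali's theorem, applied along almost surely convergent subsequences, lets us compare coefficients. Thus
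$$\mathrm{tr}f_m(B)\text{ changes by }\tfrac12u(\theta)^m+o_p(1). \tag{A.13}$$

*Changing many rows slightly.* Let $E$ be diagonal, with $\|E\|\le\epsilon$ small and $\|E\|_2\le K$. Let $B_E$ correspond to the rows $(I+E_{jj}P)g_j$. Let $W_1,W_2$ be the two white Wishart matrices formed from the $g_j$, divided by $n$. Then
$$B_E=(I+E)W_1(I+E)\{(I+E)W_1(I+E)+W_2\}^{-1}.$$

With probability tending to one, $W_1$, $W_2$ and $(W_1+W_2)^{-1}$ have bounded norms. On this event, Taylor's formula writes $\mathrm{tr}f_m(B_E)-\mathrm{tr}f_m(B_0)$ as a finite sum of terms $\mathrm{tr}(UE)$ and $\mathrm{tr}(UEU'E)$, plus $O(\|E\|\|E\|_2^2)$. Here $U$ and $U'$ are fixed polynomials in those three matrices.

By orthogonal invariance, we may replace $E$ by $OEO^\top$, with $O$ uniform on $SO(p)$ and independent of $W_1,W_2$. With $\bar U=p^{-1}\mathrm{tr}U$, the means of the two types of terms over $O$ are
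$$\bar U\,\mathrm{tr}E\qquad\text{and}\qquad \bar U\bar U'\,\mathrm{tr}E^2+O\{(\mathrm{tr}E^2+\mathrm{tr}^2E)/p\}.$$
Both terms have bounded Lipschitz constants in $O$ for the Frobenius norm, so their variances are $O(1/p)$. Since $|\mathrm{tr}E|\le K\sqrt p$,
$$\mathrm{tr}f_m(B_E)-\mathrm{tr}f_m(B_0)=A_1\mathrm{tr}E+A_2\mathrm{tr}E^2+O(\|E\|\|E\|_2^2)+o_p(1+|\mathrm{tr}E|), \tag{A.14}$$
where the random coefficients $A_1,A_2$ do not depend on $E$.

Put $\varphi(x)=\frac12u(2x+x^2)^m$. Compare (A.13) with (A.14) for $E=\mathrm{diag}(\pm x,0,\dots,0)$, and then let $x\downarrow0$. This shows that $A_1\to\varphi'(0)$ and $A_2\to\varphi''(0)/2$ in probability. The right side of (A.14) is therefore
$$\sum_j\varphi(E_{jj})+O(\epsilon)+o_p(1+|\mathrm{tr}E|).$$

*Combining the two changes.* First change the rows with $|\sqrt{1+\theta_j}-1|\le\epsilon$. The corresponding $E$ has $\|E\|_2\le K$ uniformly in $\epsilon$, and $|\mathrm{tr}E|\le K_\epsilon(1+|\nu_1|)$.

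At most $K/\epsilon^2$ rows remain. By (A.14) and interlacing, the limiting spectral distribution is $F$ at every stage, so (A.13) applies to these rows one at a time. The total error is $O(\epsilon)+o_p(1+|\nu_1|)$, and $\epsilon$ is arbitrary. $\square$

**Lemma A.2.** *The $\varepsilon$-screen has size at most $\varepsilon$. For every $\delta>0$, there is $K_1$ such that its power is at least $1-\delta-o(1)$, uniformly over $\sum_ju(\theta_j)^2\ge K_1$.*

*Proof.* The size bound holds by definition. Put $\tilde\Sigma_k=\tilde S^{-1/2}\Sigma_k\tilde S^{-1/2}$. Given $\tilde S$, the means of $\hat D$ and $\hat G$ are
$$D=\mathrm{tr}(\tilde\Sigma_1-\tilde\Sigma_2)^2,\qquad G=p^{-1}(\mathrm{tr}\tilde\Sigma_1^2+\mathrm{tr}\tilde\Sigma_2^2).$$
For independent $x\sim N(0,\Sigma)$ and $x'\sim N(0,\Sigma')$, let $Y=xx^\top-\Sigma$ and $Y'=x'x'^\top-\Sigma'$. For symmetric $M$,
$$\mathrm E\,\mathrm{tr}^2(YM)=2\mathrm{tr}(\Sigma M)^2,\qquad \mathrm E\,\mathrm{tr}^2(YY')=2\mathrm{tr}^2(\Sigma\Sigma')+2\mathrm{tr}(\Sigma\Sigma')^2 .$$
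The held-out sample sizes are of order $p$, and $\|\tilde\Sigma_k\|^2\le pG$. The Hoeffding decomposition therefore gives
$$\mathrm{Var}(\hat D\mid\tilde S)\le K(G^2+GD),\qquad \mathrm{Var}(\hat G\mid\tilde S)\le KG^2/p. \tag{A.15}$$

Under $H_0$, $D=0$. Also $G=O_p(1)$, since $\tilde S$ uses at least $(n+p)/2$ vectors. Both critical values are thus at most some constant $K_2>0$ for large $p$.

Under an alternative, put $\bar\Sigma=\gamma\Sigma_1+(1-\gamma)\Sigma_2$. Since $\Sigma_k\le K\bar\Sigma$, we have $\tilde S\le K_3\bar\Sigma$ with probability tending to one, uniformly. On that event,
$$D\ge K_3^{-2}\,\mathrm{tr}\{\bar\Sigma^{-1}(\Sigma_1-\Sigma_2)\}^2=K_3^{-2}(c/s)^2\sum_ju(\theta_j)^2 .$$
If $G>2K_2$, then (A.15) shows that $\hat G>K_2$ with conditional probability $1-O(1/p)$. If $G\le2K_2$ and $D>K_2$, then
$$\mathrm P(\hat D\le K_2\mid\tilde S)\le K(1+D)/(D-K_2)^2 .$$
This is at most $\delta$ when $K_1$ is large. $\square$

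For $uv<1$, define
$$\kappa(u,v)=-\tfrac12\{\log(1-uv)+uv\}=\frac{(uv)^2}{2}\int_0^1\frac{t\,dt}{1-tuv}\ \ge0 .$$
For all $u,v$, let $\kappa_M(u,v)=\sum_{m=2}^M(uv)^m/(2m)$. This tends to $\kappa(u,v)$ when $|uv|<1$.

**Lemma A.3.** *(I) If $y_2\ge1$, then $d(\theta)/\theta^2$ has negative derivative on $(0,\infty)$. If $y_2<1$, it has exactly one critical point $\theta_*$ on $\{\theta>0:u(\theta)<1\}$. This point is its minimizer, and the derivative is negative on $(0,\theta_*)$.*

*(II) Put $\tau=\rho^2d(\theta_0)^2/\theta_0^2$. If $\sum_j\theta_j^2\ge\rho^2$ and every $u(\theta_j)<1/u_0$, then $\sum_j\kappa(u_0,u(\theta_j))\ge\tau$.*

*(III) As $M\to\infty$ through even integers, $\sum_j\kappa_M(u_0,u(\theta_j))\ge\tau-o(1)$, uniformly over all finite vectors with $\theta_j>-1$ and $\sum_j\theta_j^2\ge\rho^2$.*

*Proof.* Define the symmetric function
$$J(u,v)=\frac{(h-y_2u)^2(h-y_2v)^2}{2(y_1+y_2)^4}\int_0^1\frac{t\,dt}{1-tuv}.$$
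Since $u(\theta)=\theta\{h-y_2u(\theta)\}/(y_1+y_2)$,
$$\kappa(u(\theta),u(\theta'))=\theta^2\theta'^2J(u(\theta),u(\theta')),\qquad d(\theta)^2/\theta^4=J(u(\theta),u(\theta)). \tag{A.16}$$
The square of an affine function divided by a positive affine function is convex. So for $u\in(0,1)$, the function $J(u,\cdot)$ is convex on $(-\infty,1/u)$. By symmetry, its derivative at $u$ is $\frac12\frac{d}{du}J(u,u)$.

(I) If $y_2\ge1$, then $h\le y_2$ by (A.11). For $0<u<h/y_2$,
$$\frac d{du}\log J(u,u)\le-\frac{4y_2}{h-y_2u}+\frac{2u}{1-u^2}\le-\frac4{1-u}+\frac1{1-u}<0 .$$

If $y_2<1$, then $h>y_2$. The function $J(u,u)$ has negative derivative at zero and tends to infinity as $u\uparrow1$, so it has a critical point in $(0,1)$. At any critical point $u$, convexity gives $J(u,v)\ge J(u,u)$ for all $v\in(0,1)$.

The power series of $J$ and the Cauchy–Schwarz inequality give $J(u,v)^2<J(u,u)J(v,v)$ for $v\ne u$. Hence $J(v,v)>J(u,u)$. Every critical point is thus the strict global minimizer, which proves (I).

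(II) Suppose that $\theta_0=\theta_*$, or that every $\theta_j\le\theta_0$. Then (I) and convexity give $J(u_0,u(\theta_j))\ge J(u_0,u_0)$ for all $j$. Summing (A.16) proves the claim.

Otherwise $\theta_0=\rho$ and some $\theta_j>\rho$. That term alone is at least $\kappa(u_0,u_0)=\tau$, and the other terms are nonnegative.

(III) Choose $v_1\in(0,1/u_0)$ with $\kappa(u_0,v_1)\ge\tau$. For $x=u_0v<1$,
$$\kappa_M(u_0,v)=\frac{x^2}{2}\int_0^1t\,\frac{1-(tx)^{M-1}}{1-tx}\,dt .$$
As $M-1$ is odd, for every $v\le v_1$ we have
$$\kappa_M(u_0,v)\ge\{1-(u_0v_1)^{M-1}\}\kappa(u_0,v)\ge0 .$$
For $v>v_1$, we have $\kappa_M(u_0,v)\ge\kappa_M(u_0,v_1)$. If some $u(\theta_j)>v_1$, that term alone gives the claim. Otherwise the claim follows from (II). $\square$

## References

[1] Bai, Z. D., Hu, J., Pan, G. M. and Zhou, W. (2015). Convergence of the empirical spectral distribution function of Beta matrices. *Bernoulli*, **21** 1538–1574.

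[2] Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, **64** 4872–4894.

[3] Cai, T. T., Liu, W. D. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association*, **108** 265–277.

[4] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, **19** 2359–2388.

[5] Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *Journal of Multivariate Analysis*, **33** 265–274.

[6] Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Annals of Statistics*, **45** 1810–1833.

[7] Dumitriu, I. and Paquette, E. (2012). Global fluctuations for linear statistics of β-Jacobi ensembles. *Random Matrices: Theory and Applications*, **1** 1250013.

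[8] Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, Hayward.

[9] Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

[10] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[11] Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Annals of Statistics*, **48** 1231–1254.

[12] Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, **40** 908–940.

[13] Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Annals of Statistics*, **42** 225–254.

[14] Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, **46** 2416–2451.

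[15] Pisier, G. and Xu, Q. (2003). Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 2, 1459–1517. North-Holland, Amsterdam.

[16] Wang, Q. W., Silverstein, J. W. and Yao, J. F. (2014). A note on the CLT of the LSS for sample covariance matrix from a spiked population model. *Journal of Multivariate Analysis*, **130** 194–207.

[17] Zhang, Q., Hu, J. and Bai, Z. D. (2019). Invariant test based on the modified correction to LRT for the equality of two high-dimensional covariance matrices. *Electronic Journal of Statistics*, **13** 850–881.

[18] Zou, T., Lin, R., Zheng, S. and Tian, G.-L. (2021). Two-sample tests for high-dimensional covariance matrices using both difference and ratio. *Electronic Journal of Statistics*, **15** 135–210.
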